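# SRAO REVISITED: SHORT PROOFS OF THE SHARP VARIANCE BOUND AND THE LEARNING GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared Residual Audited Optimization (SRAO) merges several rules for predicting and querying an expensive reference. Its main theorem bounds the variance of the rules' errors by the error that merging removes, with an optimal coefficient. We give a simpler, self-contained proof of the whole theorem. The inequality follows from convexity of the square, without boundary cases. Its two optimality claims are the endpoints of one two-rule example, in which the removed error never has to be calculated. We also reprove the resulting horizon-independent learning guarantee for the unchanged algorithm. Counting the cumulative mixability gap only above a threshold eliminates the analysis of large learning rates and the solution of a quadratic inequality. For $K$ rules, it also lowers the range coefficient from $2+\frac43\log K$ to $2+\frac23\log K$.

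## 1 INTRODUCTION

A cheap prediction of an expensive quantity becomes unbiased if the quantity is queried at random and the observed residual is reweighted (Horvitz & Thompson, 1952; Robins et al., 1994). SRAO (Anonymous, 2026), which we call the source paper, maintains a library of such rules and executes their conditional average. Its Theorem 4.1 relates the gain from averaging to the variance of the rules' errors. Its Theorem A.5 deduces that the excess loss from learning the weights stays bounded as the horizon grows.

Much of the work in those proofs concerns two quantities. The averaging gain is calculated exactly in two separate examples. The mixability gap, which measures the cost of learning, is estimated at every learning rate, including infinity. *How much of this work do the conclusions require?*

We remove it with one device: **expand a square about a better center**. In a single round, the gain is a minimum of squared distances, so any trial center bounds it from above. One choice of center then settles both optimality claims. Across rounds, we square the excess of the cumulative gap over a threshold. Rounds with a large learning rate contribute nothing, and the remaining rounds telescope.

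Section 4 states both results at full strength and compares the proofs step by step. Appendix A gives the complete arguments. They assume no lemma of the source paper and no regret bound from the literature.

## 2 Related Work

The estimator, the algorithm and both theorems are due to Anonymous (2026), whose proofs are the only earlier ones we know. We keep that paper's plan of offsetting the learning penalty by the estimation gain. Our identity (9) is its product identity multiplied by the query probability. Our identity (8) is the classical bias–variance decomposition, whose uncentered case is its Lemma A.2. The use of negative terms to offset variance is older; see van der Hoeven et al. (2022).

The learning rate is that of AdaHedge. We borrow the two telescoping sums and the use of Bernstein's estimate from de Rooij et al. (2014). Incorporating known costs before choosing the weights follows Rakhlin & Sridharan (2013). Short analyses of AdaHedge as a regularized leader give bounds in terms of the norms of the loss vectors (Orabona & Pál, 2018; Orabona, 2019). Such bounds do not suffice here, because the gain controls only the variance under the current weights.

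Setting aside rounds whose learning rate is too large is a familiar idea in adaptive methods (Cesa-Bianchi et al., 2007; Levy et al., 2018). Our additions are the thresholded square that does this automatically for AdaHedge, and the single example that proves both optimality claims by a trial center.

## 3 SRAO: Rules, Estimates and Weights

We recall the construction, following the notation of the source paper.

### 3.1 Prediction and correction

A rule $a$ consists of a prediction $P_a$ of a Euclidean vector $G$ and a query probability $p_a\in[\varepsilon,1]$, where $0<\varepsilon\le1$. Given a probability vector $r$ on finitely many rules, SRAO forms

$$\bar p=\sum_a r_ap_a,\qquad P_0=\frac{\sum_a r_a(1-p_a)P_a}{1-\bar p}.$$

It draws $A\sim\mathrm{Bernoulli}(\bar p)$ and returns $P_0+A(G-P_0)/\bar p$. When $\bar p=1$ it returns $G$.

Put $d_a=G-P_a$ and $D=G-P_0$, with $D=0$ when $\bar p=1$. Define $u_a$ and $U$ by

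$$p_au_a=(1-p_a)d_a,\qquad \bar p\,U=(1-\bar p)D. \tag{1}$$

Used alone, rule $a$ has error $-d_a$ without a query and $u_a$ with one. Thus (1) says that its mean error is zero. The mean squared errors of rule $a$ and of SRAO are

$$h_a=(p_a^{-1}-1)\|d_a\|^2=\langle d_a,u_a\rangle,\qquad h_0=(\bar p^{-1}-1)\|D\|^2=\langle D,U\rangle. \tag{2}$$

The residual scale, the gain and the rule discrepancies are

$$M=\max_a\|d_a\|^2,\qquad J=\sum_a r_ah_a-h_0,\qquad J_a=(1-p_a)\|d_a-D\|^2+p_a\|u_a-U\|^2 .$$

### 3.2 Learning the weights

Fix $K\ge2$ rules and a deterministic horizon $T\ge1$, and write $b=\log K$. All quantities above now carry a round index $t$. The history $\mathcal H_t$ determines the current predictions, probabilities, weights and a query price $\kappa_t\ge0$. Given $\mathcal H_t$, the coin $A_t\sim\mathrm{Bernoulli}(\bar p_t)$ is independent of $G_t$.

The known costs, observed errors and cumulative losses are

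$$m_t(a)=\kappa_tp_{t,a},\qquad e_t(a)=\frac{A_t}{\bar p_t}h_{t,a},\qquad \widehat L_t=\sum_{i\le t}(m_i+e_i).$$

Let $\Phi_\rho(z)=-\rho^{-1}\log\bigl(K^{-1}\sum_ae^{-\rho z_a}\bigr)$ and $\Phi_\infty(z)=\min_az_a$. Starting from $\Delta_0=0$, the algorithm sets

$$\begin{gathered}
B_t=\widehat L_{t-1}+m_t,\qquad \rho_t=b/\Delta_{t-1},\qquad r_{t,a}\propto e^{-\rho_tB_t(a)},\\
\delta_t=\langle r_t,e_t\rangle-\Phi_{\rho_t}(B_t+e_t)+\Phi_{\rho_t}(B_t),\qquad \Delta_t=\Delta_{t-1}+\delta_t .
\end{gathered}\tag{3}$$

If $\Delta_{t-1}=0$, then $\rho_t=\infty$ and $r_t$ is uniform on the minimizers of $B_t$. The number $\delta_t$ is the mixability gap.

## 4 Theory and proof comparison

### 4.1 Variance and learning guarantees

The first statement is the main theorem of the source paper.

**Theorem 4.1** (Sharp variance bound; Anonymous, 2026, Theorem 4.1)**.** *For every library, weight vector and reference as in Section 3.1,*

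$$\operatorname{Var}_{a\sim r}(h_a)+J^2\le M\sum_a\frac{r_aJ_a}{p_a^2}\le\frac{M}{\varepsilon^2}J. \tag{4}$$

*For each $0<\varepsilon<1$, even among libraries of two scalar rules:*

*(a) a uniform bound $\operatorname{Var}_r(h_a)\le CMJ$ requires $C\ge\varepsilon^{-2}$;*

*(b) no finite $C$ gives a uniform bound $\operatorname{Var}_r(h_a)\le C(\max_ah_a)J$.*

Claims (a) and (b) remain true with $J^2$ added on the left. At $\bar p=1$, every rule of positive weight has $J_a=h_a=0$, which agrees with the source paper's convention.

*Proof idea.* The number $p_a(h_a-h_0)$ is a convex combination of two inner products, and squaring it gives (4). For optimality, take $(d_\pm,u_\pm)=(q\pm s,\,1-q\pm s)$. The variance is $s^2$ and the gain is at most $s^2$. Taking $q$ near $\varepsilon$ gives (a), and taking $q$ near $1$ gives (b). See Appendix A.1. □

For the learning guarantee, define the observed loss, the observed gain and the cost adjustment by

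$$\widehat f_t=\frac{A_t}{\bar p_t}h_{t,0}+\kappa_t\bar p_t,\qquad \widehat J_t=\frac{A_t}{\bar p_t}J_t,\qquad \zeta_t=\Phi_{\rho_t}(B_t)-\Phi_{\rho_t}(\widehat L_{t-1})-\langle r_t,m_t\rangle .$$

With sums and maxima over $t\le T$, put

$$H=\max_t\frac{A_tM_t}{\bar p_t\varepsilon^2},\qquad S=\max_{t,a,a'}\,[e_t(a)-e_t(a')],\qquad B^{\rm pot}=\Delta_T+\Delta_{T-1}-\sum_t(\widehat J_t+\zeta_t).$$

**Theorem 4.2** (Horizon-independent excess error and cost)**.** *On every path of (3), each $\zeta_t$ is nonnegative and*

$$\sum_t\widehat f_t-\min_a\widehat L_T(a)\le B^{\rm pot}\le bH+\Bigl(2+\frac{2b}3\Bigr)S-\sum_t\zeta_t. \tag{5}$$

*Suppose that $\mathbb E\sum_t(\kappa_t+M_t)<\infty$, and let $\mathcal O=\min_a\mathbb E\sum_t[h_{t,a}+\kappa_tp_{t,a}]$. Then*

$$\mathbb E\sum_t[h_{t,0}+\kappa_t\bar p_t]-\mathcal O\le\mathbb EB^{\rm pot}\le\mathbb E\Bigl[bH+\Bigl(2+\frac{2b}3\Bigr)S\Bigr]. \tag{6}$$

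*If $M_t\le V$ on every round, the right side is at most*

$$\frac{V\log K}{\varepsilon^3}+\Bigl(2+\frac{2\log K}3\Bigr)\frac{V(1-\varepsilon)}{\varepsilon^2}. \tag{7}$$

This implies equation (5) and Theorems A.5 and A.7 of the source paper, which have $4/3$ in place of $2/3$. Their inner conditional expectations disappear by the tower property.

*Proof idea.* Let $x_t$ be the positive part of $\Delta_t-(1+b/3)S$. Whenever $x_t>0$, the learning rate is small enough for Bernstein's estimate to apply directly. Together with (4), this gives $x_T^2\le bH\sum_t\widehat J_t$. The accumulated gain therefore covers all but $bH$ of $2x_T$. See Appendix A.2. □

### 4.2 How the proofs become simpler

Table 1 lists the steps that change. Each replacement is elementary and is proved in full below.

Table 1: **The new proofs drop both exact gain calculations, the boundary cases and the quadratic inequality.** Labels in the middle column refer to Anonymous (2026).

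| Step | Source proof | Present proof |
|---|---|---|
| Inequality | Weighted Cauchy–Schwarz, with $p_a=1$ and $\bar p=1$ argued separately (Theorem A.3) | One convex combination |
| Optimal coefficient | A family split at $\varepsilon=1/2$ and an exact formula for $J$ (equations 16–17) | One family and the bound $J\le s^2$ |
| Failure of the scale $\max_a h_a$ | A second family and a second formula for $J$ (Proposition A.4) | The other endpoint of the same family |
| Cost adjustment | Separate evaluations at finite and infinite rate (Theorem A.7) | One substitution |
| Gap estimate | Four regimes of range and rate (Theorem A.7) | Needed in one regime only |
| Cumulative gap | A quadratic inequality, solved and then relaxed (Theorem A.7) | A direct telescoping sum |

## 5 Conclusion

SRAO's main theorem follows from two identities and one example. Its learning guarantee takes two further telescoping sums. The second sum uses nothing specific to SRAO, so it also lowers the range coefficient in Theorem 6 of de Rooij et al. (2014) to $2+\frac23\log K$. We do not address whether another algorithm can improve the factor $\varepsilon^{-3}$ in (7).

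## REFERENCES

Anonymous. SRAO: Coordinating auxiliary guidance and feedback for efficient learning. Manuscript under review at ICLR 2027, 2026.

Nicolò Cesa-Bianchi, Yishay Mansour, and Gilles Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

Steven de Rooij, Tim van Erven, Peter D. Grünwald, and Wouter M. Koolen. Follow the leader if you can, hedge if you must. *Journal of Machine Learning Research*, 15:1281–1316, 2014.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47(260):663–685, 1952.

Kfir Y. Levy, Alp Yurtsever, and Volkan Cevher. Online adaptive methods, universality and acceleration. In *Advances in Neural Information Processing Systems*, volume 31, 2018.

Francesco Orabona. Online learning: A modern introduction using convex optimization. arXiv:1912.13213, 2019.

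Francesco Orabona and Dávid Pál. Scale-free online learning. *Theoretical Computer Science*, 716:50–69, 2018.

Alexander Rakhlin and Karthik Sridharan. Online learning with predictable sequences. In *Conference on Learning Theory*, pp. 993–1019, 2013.

James M. Robins, Andrea Rotnitzky, and Lue Ping Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89(427):846–866, 1994.

Dirk van der Hoeven, Nikita Zhivotovskiy, and Nicolò Cesa-Bianchi. A regret-variance trade-off in online learning. In *Advances in Neural Information Processing Systems*, volume 35, pp. 35188–35200, 2022.

## A Mathematical analysis

Appendix A.1 proves all of Theorem 4.1. Appendix A.2 derives Theorem 4.2 from it.

### A.1 Estimation and sharpness

*Proof of the inequality.* The definition of $D$ and (1) give $\sum_ar_a(1-p_a)(d_a-D)=0$ and $\sum_ar_ap_a(u_a-U)=0$. Expanding squares about $D$ and $U$ therefore gives, for all vectors $y,z$,

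$$\sum_ar_a\bigl[(1-p_a)\|d_a-y\|^2+p_a\|u_a-z\|^2\bigr]=\sum_ar_aJ_a+(1-\bar p)\|D-y\|^2+\bar p\,\|U-z\|^2. \tag{8}$$

At $y=z=0$ this reads $\sum_ar_ah_a=\sum_ar_aJ_a+h_0$. Hence $J=\sum_ar_aJ_a\ge0$, and $p_a\ge\varepsilon$ gives the second inequality in (4).

Next,

$$p_a(h_a-h_0)=(1-p_a)\langle d_a-D,\,d_a\rangle+p_a\langle u_a-U,\,D\rangle. \tag{9}$$

Indeed, the terms $-(1-p_a)\langle D,d_a\rangle$ and $p_a\langle u_a,D\rangle$ cancel by (1), and the other two equal $p_ah_a$ and $-p_ah_0$ by (2).

The vector $D$ is zero or an average of the $d_a$, so $\|D\|^2\le M$. Convexity of the square and Cauchy–Schwarz now give

$$p_a^2(h_a-h_0)^2\le(1-p_a)M\|d_a-D\|^2+p_aM\|u_a-U\|^2=MJ_a .$$

Divide by $p_a^2$ and average over $a\sim r$. Since $h_a-h_0$ has mean $J$, its second moment is $\operatorname{Var}_r(h_a)+J^2$. This proves the first inequality. □

*Proof of both optimality claims.* Let $0<s<(1-\varepsilon)/2$ and $\varepsilon+s\le q\le1-s$. Take $G=0$ and two equally weighted scalar rules with

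$$d_\pm=q\pm s,\qquad u_\pm=1-q\pm s,\qquad P_\pm=-d_\pm,\qquad p_\pm=\frac{d_\pm}{d_\pm+u_\pm}.$$

Then (1) holds. Also $p_\pm\in[\varepsilon,1]$, because $d_\pm\ge\varepsilon$ and $0\le u_\pm\le1-\varepsilon$.

The errors $h_\pm=d_\pm u_\pm=q(1-q)+s^2\pm s$ have variance $s^2$. At $(y,z)=(q,1-q)$, the left side of (8) also equals $s^2$. Thus

$$0\le J\le s^2=\operatorname{Var}_r(h_a),$$

so a bound $\operatorname{Var}_r(h_a)\le CZJ$ with any scale $Z$ forces $CZ\ge1$.

For (a), take $q=\varepsilon+s$, so that $Z=M=(\varepsilon+2s)^2$. For (b), take $q=1-s$, so that $Z=\max_ah_a=2s$. Letting $s\downarrow0$ proves both claims. □

### A.2 Learning from the queried references

Both lemmas concern a fixed path, on which $S$ and $H$ are constants. The first is the standard potential comparison.

**Lemma A.1** (Potential comparison)**.** *We have $0\le\delta_t\le S$, $0\le\zeta_t\le\kappa_t$, and*

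$$\sum_t\bigl[\langle r_t,m_t+e_t\rangle+\zeta_t\bigr]\le\min_a\widehat L_T(a)+\Delta_T+\Delta_{T-1}.$$

*Proof.* With $1/\infty=0$, the Gibbs formula states that

$$\Phi_\rho(z)=\min_w\bigl\{\langle w,z\rangle+\rho^{-1}\mathrm{KL}(w\,\|\,\mathrm{Unif}_K)\bigr\},$$

where $w$ ranges over probability vectors and the exponential weights $w^z\propto e^{-\rho z}$ attain the minimum. For finite $\rho$, the expression in braces equals $\Phi_\rho(z)+\rho^{-1}\mathrm{KL}(w\|w^z)$, which proves the formula. For $\rho=\infty$ it is immediate. In particular, $\Phi_\rho(z)$ is nonincreasing in $\rho$ and at most $\min_az_a+b/\rho$.

The formula also gives, for every vector $v$,

$$\min_av_a\le\Phi_{\rho_t}(B_t+v)-\Phi_{\rho_t}(B_t)\le\langle r_t,v\rangle,$$

where the upper bound comes from substituting $w=r_t$. Taking $v=e_t$ and $v=-m_t$ gives the stated bounds on $\delta_t$ and $\zeta_t$.

Hence $\rho_t$ is nonincreasing. Since $\Phi_\rho(0)=0$,

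$$\sum_t\bigl[\langle r_t,m_t+e_t\rangle+\zeta_t-\delta_t\bigr]=\sum_t\bigl[\Phi_{\rho_t}(\widehat L_t)-\Phi_{\rho_t}(\widehat L_{t-1})\bigr]\le\Phi_{\rho_T}(\widehat L_T)\le\min_a\widehat L_T(a)+\Delta_{T-1}.\qquad\square$$

**Lemma A.2** (Cumulative gap above a threshold)**.** *With $Q_t=\operatorname{Var}_{a\sim r_t}(e_t(a))$,*

$$\Delta_T\le(1+b/3)S+\sqrt{b\textstyle\sum_tQ_t}.$$

*Proof.* Put $x_t=\max\{0,\ \Delta_t-(1+b/3)S\}$. Since $x_0=0$, it suffices to show $x_t^2-x_{t-1}^2\le bQ_t$. We may assume $x_t>0$. Write $\rho=\rho_t$. From $\delta_t\le S$,

$$0<x_t\le\Delta_{t-1}-bS/3=b\,(\rho^{-1}-S/3). \tag{10}$$

In particular, $\rho$ is finite and $\rho S<3$.

Under $r_t$, the variable $X_a=\langle r_t,e_t\rangle-e_t(a)$ has mean zero, variance $Q_t$ and absolute value at most $S$. The bounds $\log y\le y-1$ and $n!\ge2\cdot3^{n-2}$ give Bernstein's estimate

$$\delta_t=\frac1\rho\log\sum_ar_{t,a}e^{\rho X_a}\le\frac1\rho\sum_{n\ge2}\frac{\rho^nS^{n-2}Q_t}{n!}\le\frac{Q_t}{2(\rho^{-1}-S/3)}.$$

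Multiplying by (10) yields $2x_t\delta_t\le bQ_t$. Finally, $0\le x_t-x_{t-1}\le\delta_t$ gives $x_t^2-x_{t-1}^2\le2x_t\delta_t$. □

*Proof of Theorem 4.2.* By definition, $\widehat f_t=\langle r_t,m_t+e_t\rangle-\widehat J_t$. Lemma A.1 therefore gives the first inequality in (5).

By (4), $Q_t=(A_t/\bar p_t)^2\operatorname{Var}_{r_t}(h_{t,a})\le H\widehat J_t$. Lemma A.2 and $2\sqrt{xy}\le x+y$ then give

$$\Delta_T+\Delta_{T-1}\le2\Delta_T\le\Bigl(2+\frac{2b}3\Bigr)S+bH+\sum_t\widehat J_t,$$

which is the second inequality in (5).

Each of $e_t(a)$, $\widehat f_t$, $\widehat J_t$, $\delta_t$, $\zeta_t$, $S$ and $H$ lies between $0$ and $\varepsilon^{-3}\sum_t(\kappa_t+M_t)$, so all are integrable under the stated assumption. The query protocol gives $\mathbb E[A_t/\bar p_t\mid\mathcal H_t,G_t]=1$. Thus, for each fixed rule $a$,

$$\mathbb E\widehat f_t=\mathbb E[h_{t,0}+\kappa_t\bar p_t],\qquad \mathbb E\widehat L_T(a)=\mathbb E\sum_t[h_{t,a}+\kappa_tp_{t,a}].$$

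Apply (5) against a rule attaining $\mathcal O$, take expectations and use $\zeta_t\ge0$. This proves (6).

If $M_t\le V$, then $p_{t,a},\bar p_t\ge\varepsilon$ gives $H\le V/\varepsilon^3$ and $S\le\max_{t,a}e_t(a)\le V(1-\varepsilon)/\varepsilon^2$. This proves (7). □
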